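# Upper and lower bounds for the order of convergence at vertex solutions of nonlinear minimax problems

Claude

*Autonomous unpublished manuscript*

Once it takes unit steps, the sequential quadratic programming algorithm of Hu and Hu evaluates the gradients once and the functions twice per iteration. We ask what order of convergence this information allows at a vertex, that is, a stationary point in $\mathbb R^n$ with $n+1$ active functions whose gradients are affinely independent. Under strict complementarity their algorithm converges cubically there. Evaluating the gradients at a predicted point raises the order to $2+\sqrt2$ with the same number of evaluations, and without strict complementarity.

Our main result is that, up to a term exponentially small in $n$, no deterministic method with at most two function evaluations between consecutive gradient evaluations can guarantee more. If gradients are evaluated only where the functions have been, the order 3 is optimal in the same sense. Both bounds allow unlimited memory and hold for smooth strongly convex problems of fixed dimension.

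## 1. Introduction

Consider the minimax problem

$$\text{(P)}\qquad \min\{F(x)\mid x\in\mathbb R^n\},\qquad F(x)=\max\{f_j(x)\mid j\in I\},\quad I=\{1,\dots,m\}.$$

Zhou and Tits [15] obtained two-step superlinear convergence for (P) by sequential quadratic programming with a nonmonotone line search. Hu and Hu [4] corrected every step by solving a linear system, and obtained one-step superlinear convergence without strict complementarity. Near a solution their iteration costs one evaluation of the gradients and two of the functions. It is natural to ask how much faster any method with this cost can be.

We study this question at vertices, where $n+1$ functions are active. Such solutions are familiar from Chebyshev approximation, and first derivatives alone can give quadratic convergence to them (see [7]). General local theories, such as the recent one in [9], also give rates up to quadratic.

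A vertex solves a square system of equations. For such systems, reusing a Jacobian for $s$ steps gives order $s+1$ (Traub [12], Shamanskii [11]). King [5] and Werner [13] evaluated the Jacobian midway between the iterate and a predicted solution, and obtained order $1+\sqrt2$ with $s=1$. With $s=2$ their rule gives $(3+\sqrt{13})/2\approx3.303$, an extension which to our knowledge is also due to Werner. We know of no higher valid order at this cost for general systems (see Remark 3).

Limits on the order are mostly known for scalar equations (see [2, 6]). Woźniakowski [14] treated stationary methods in several variables which use values and derivatives at previous iterates. Oracle bounds such as [1] show that a multiple of $\log\log(1/\varepsilon)$ calls is needed for accuracy $\varepsilon$. These results do not determine the order when values and derivatives are counted separately and may be taken at different, freely chosen points.

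For an integer $s\ge2$, put

$$\rho_s=\tfrac12\Big(s+2+\sqrt{s^2+4s-4}\Big),\qquad\text{so that}\quad \rho_2=2+\sqrt2\approx3.414. \tag{1.1}$$

In this paper we prove the following, under assumptions (H1)–(H4) of Section 2.

1. The algorithm of [4] converges cubically whenever it converges to a vertex with positive multipliers.
2. A method with $s$ function evaluations per gradient evaluation converges locally to any vertex with order $\rho_s$. It needs no strict complementarity and no second derivatives, and it can be made globally convergent.
3. No deterministic method that eventually makes at most $s$ function evaluations between consecutive gradient evaluations can guarantee an order above $\rho_s+O(\rho_s^{-n/(s+1)})$. If it takes gradients only where it has evaluated the functions, the same holds with $s+1$ in place of $\rho_s$.

For $s=2$ and $n\ge32$, the two bounds in the third statement are below $3.42$ and $3.02$.

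The lower bound borrows two ideas. We alter the problem by polynomials that earlier evaluations cannot detect, as Brent, Winograd and Wolfe [2] did in one variable. We also hide the solution in unexplored directions, as in the resisting oracles of Nemirovski and Yudin [8]. The new ingredient is Lemma 5.2. It shows that one gradient evaluation cannot both give an accurate Jacobian at the solution and remove the quadratic error left by the last function evaluation.

Section 2 describes the algorithms and the cost model. Sections 3 and 4 treat the rate of convergence and global convergence. Section 5 proves the lower bound, and Section 6 contains final remarks.

## 2. Algorithms

Write $g_j=\nabla f_j$ and $I(x)=\{j: f_j(x)=F(x)\}$. A point $x$ is *stationary* if $\sum_{j\in I(x)}\lambda_jg_j(x)=0$ for some multipliers $\lambda_j\ge0$ with sum one. We use the following assumptions. They are those of [4], except that the gradients are required to be locally Lipschitz.

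**(H1)** The functions $f_j$ have locally Lipschitz gradients.

**(H2)** For every $x$, the vectors $(g_j(x),-1)$, $j\in I(x)$, are linearly independent.

**(H3)** The symmetric matrices $H_k$ below are bounded and uniformly positive definite.

**(H4)** The sublevel sets of $F$ are compact.

A *vertex* is a stationary point $x^*$ with $|I(x^*)|=n+1$. For a set $J=\{j_0,\dots,j_n\}\subseteq I$, define

$$c(x)=\big(f_{j_i}(x)-f_{j_0}(x)\big)_{i=1}^n,\qquad N(u,y)=u-c'(y)^{-1}c(u). \tag{2.1}$$

If $x^*$ is a vertex and $J=I(x^*)$, then $c(x^*)=0$, and $c'(x^*)$ is nonsingular by (H2).

We first recall the algorithm of Hu and Hu. Its parameters are $\tau\in(2,3)$, $\alpha\in(0,1/2)$ and $\beta\in(0,1)$.

**Algorithm A** ([4]).

STEP 1. By a pivoting operation, choose $\gamma_k>0$ and $I_k=\{j:F(x^k)-f_j(x^k)\le\gamma_k\}$ so that the vectors $(g_j(x^k),-1)$, $j\in I_k$, are linearly independent.

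STEP 2. Let $(d^k,z_k)$ minimise $z+\frac12d^TH_kd$ subject to
$$f_j(x^k)+g_j(x^k)^Td-F(x^k)\le z,\quad j\in I_k.$$
Stop if $d^k=0$.

STEP 3. Let $(\tilde d^k,\tilde z_k)$ minimise $\tilde d^TH_k\tilde d+\tilde z^2$ subject to
$$g_j(x^k)^T\tilde d-\tilde z=-\|d^k\|^\tau-\big(f_j(x^k+d^k)-f_j(x^k)-g_j(x^k)^Td^k\big),\quad j\in I_k. \tag{2.2}$$
Replace $\tilde d^k$ by zero if it is longer than $d^k$.

STEP 4. Set $x^{k+1}=x^k+td^k+t^2\tilde d^k$, where $t$ is the first of $1,\beta,\beta^2,\dots$ for which
$$F(x^{k+1})\le\max_{l=0,1,2}F(x^{k-l})-\alpha t\,(d^k)^TH_kd^k.$$

We use two results from [4], both valid under (H1)–(H4).

- If $\{x^k\}$ has an accumulation point, then $\inf_k\gamma_k>0$ ([4, Lemma 2.1]).
- The algorithm either stops at a stationary point or generates a bounded sequence whose accumulation points are all stationary ([4, Lemma 3.1 and Theorem 3.1]).

The line search has already evaluated the functions at $x^{k+1}$, so one more correction can be computed without a new evaluation. The next algorithm takes the gradients at the point so predicted, but starts its step from the last point whose function values are known.

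**Algorithm B.** Data: $s\ge2$, a set $J$ of $n+1$ indices, points $x^0,y^0$ and the value $c(x^0)$.

STEP 1. Evaluate the gradients at $y^k$, and set $u_0=x^k$.

STEP 2. For $i=1,\dots,s$, set $u_i=N(u_{i-1},y^k)$ and evaluate the functions at $u_i$.

STEP 3. Set $x^{k+1}=u_s$ and $y^{k+1}=N(u_s,y^k)$. Increase $k$ by one and return to Step 1.

We compare these algorithms with all others in the following model.

**Definition 2.1.** A *value call* at $q$ returns all $f_j(q)$, and a *gradient call* at $q$ returns all $g_j(q)$. A *method* is a deterministic rule which chooses the type and the point of each call from the answers to all earlier calls.

Each gradient call begins a new *iteration*, and when making it the method names its current estimate $x^k$. An iteration is *$s$-regular* if it contains at most $s$ value calls. It is *anchored* if its gradient call is made at the point of an earlier value call.

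Memory and arithmetic are unrestricted. We assume that there are infinitely many iterations: a method that stops keeps its final estimate and repeats an anchored gradient call for ever. We say that $\{x^k\}$ converges to $x^*$ with *order at least* $r$ if, for some $C>0$,
$$\|x^k-x^*\|\le\exp(-r^k/C)\quad\text{for all large }k.$$

## 3. Rate of convergence

In this section $x^*$ is a vertex and $J=I(x^*)$. We start from the usual estimate for a chord step.

**Lemma 3.1.** *Suppose that (H1) and (H2) hold. There is $K>0$ such that, with $D(u)=K\|u-x^*\|$, all $u,y$ near $x^*$ satisfy*
$$D(N(u,y))\le D(u)\max\{D(u),D(y)\}.$$

PROOF: We have
$$N(u,y)-x^*=c'(y)^{-1}\int_0^1\big(c'(y)-c'(x^*+t(u-x^*))\big)(u-x^*)\,dt.$$
Near $x^*$ the inverse is bounded and $c'$ is Lipschitz. ∎

**Theorem 3.1.** *Suppose that (H1)–(H4) hold and that Algorithm A generates an infinite sequence converging to a vertex $x^*$ whose $n+1$ multipliers are positive. Then its iterations are eventually 2-regular and anchored, and*
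$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^3).$$

PROOF: Let $k$ be large and put $\Delta=\|x^k-x^*\|$. Since $\inf\gamma_k>0$, we have $I_k\supseteq J$. Linear independence then forces $I_k=J$.

The step $d=N(x^k,x^k)-x^k$ makes all the linearised functions in Step 2 equal, and $\|d\|=\Delta+O(\Delta^2)$. By (H2) and (H3), the solution of
$$\sum_{j\in J}\lambda_jg_j(x^k)=-H_kd,\qquad \sum_{j\in J}\lambda_j=1$$
tends to the multiplier vector of $x^*$, and so is positive. Hence $d$ satisfies the optimality conditions of the quadratic program, and $d^k=d$.

Subtracting equation $j_0$ in (2.2) from the others gives $c'(x^k)\tilde d^k=-c(x^k+d^k)$. Thus $\tilde d^k=O(\Delta^2)$, the correction is retained, and Lemma 3.1 gives
$$x^k+d^k+\tilde d^k=N(N(x^k,x^k),x^k)=x^*+O(\Delta^3).$$

If $\max_{j\in J}g_j(x^*)^Tv\le0$, then all these products vanish because the multipliers are positive, and so $v=0$. Therefore $F(x^k)-F(x^*)\ge\Delta/C$ for some constant $C$. At the trial point, $F-F(x^*)=O(\Delta^3)$, while $(d^k)^TH_kd^k=O(\Delta^2)$. So $t=1$ is accepted.

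The iteration then consists of a gradient call at $x^k$ and value calls at $x^k+d^k$ and $x^{k+1}$. ∎

**Remark 1.** Strict complementarity is needed here. Let $n=1$, $f_1=e^x-x$ and $f_2=e^x-2x$. The vertex $0$ has multipliers $(1,0)$. For small $x^k>0$ and $H_k\ge e^{x^k}$, we get $d^k=(1-e^{x^k})/H_k$ and $\tilde d^k=0$. With the exact Hessian, $x^{k+1}\ge x^k-1+e^{-x^k}\sim(x^k)^2/2$. With the asymptotically exact choice $H_k=e^{x^k}(k+2)/(k+1)$, we have $x^{k+1}\ge x^k/(k+2)$, so no order above one is attained.

We turn to Algorithm B. The number $\rho=\rho_s$ satisfies $\rho^2-(s+2)\rho+2=0$ and $s+1<\rho<s+2$. Put
$$a_k=\rho^k-\rho^{k-1},\qquad b_k=\rho^k.$$
Then $2a_k=(\rho-s)b_k$. Together with $\rho>3$, this gives

$$2a_k+(s-1)b_k=a_{k+1},\qquad 2a_k+sb_k=b_{k+1},\qquad 2b_{k-1}\le a_k\le b_k\le2a_k. \tag{3.1}$$

**Theorem 3.2.** *Suppose that (H1) and (H2) hold and that $x^*$ is a vertex. If $\varepsilon>0$ is small enough and $D(x^0),D(y^0)\le\varepsilon$, then Algorithm B with $J=I(x^*)$ is well defined and*
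$$D(x^k)\le\varepsilon^{a_k},\qquad D(y^k)\le\varepsilon^{b_k}\qquad(k\ge0).$$
*In particular, it converges with order at least $\rho_s$.*

PROOF: The bounds hold for $k=0$, since $a_0\le b_0=1$. Suppose that they hold for $k$. Lemma 3.1 and $a_k\le b_k$ give $D(u_1)\le\varepsilon^{2a_k}$. Since $b_k\le2a_k$, each further step gains a factor $\varepsilon^{b_k}$. Writing $u_{s+1}=y^{k+1}$, we obtain
$$D(u_i)\le\varepsilon^{2a_k+(i-1)b_k},\qquad 1\le i\le s+1.$$
By (3.1), the cases $i=s$ and $i=s+1$ are the bounds for $k+1$. All the points satisfy $D\le\varepsilon^{a_0}$, so they stay where Lemma 3.1 applies. ∎

**Remark 2.** The rule of King and Werner takes the gradients at $(x^k+y^k)/2$. If the second derivatives are Lipschitz and the current error exponents are $(a,b)$, its first step reaches $a+b$ rather than $2a$. Each later step, however, gains only $a$ rather than $b$. For $s=2$ this gives the recurrence $(a,b)\mapsto(2a+b,3a+b)$, whose growth factor is $(3+\sqrt{13})/2$.

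## 4. Global convergence

A safeguard combines the two algorithms, so that the active set need not be known. We assume $m\ge n+1$, since otherwise there is no vertex.

**Algorithm C.**

STEP 1. Perform one iteration of Algorithm A, obtaining a point $x$. Stop if Algorithm A stops.

STEP 2. Let $J$ index the $n+1$ largest values $f_j(x)$, and run Algorithm B from $x^0=y^0=x$. After its gradient call at $y^l$, $l\ge1$, test whether
$$\|x^l-x^{l-1}\|+\|y^l-x^l\|+F(x^l)-\min_{j\in J}f_j(x^l)+\operatorname{dist}\big(0,\operatorname{conv}\{g_j(y^l):j\in J\}\big)\le2^{-l}. \tag{4.1}$$
If the test fails, or a singular Jacobian is met, discard these points and resume Algorithm A in Step 1.

**Theorem 4.1.** *Suppose that (H1)–(H4) hold. From any starting point, one of the following occurs.*

*(i) Algorithm C stops at a stationary point.*

*(ii) Step 1 is performed infinitely often. Its iterates are bounded, and each accumulation point is a stationary point which is not a vertex.*

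*(iii) Some execution of Step 2 never ends. Its iterations are $s$-regular, and its iterates converge to a vertex with order at least $\rho_s$.*

PROOF: Suppose that (4.1) holds for all $l$. Then $x^l$ and $y^l$ have a common limit. This limit is stationary and every index of $J$ is active there. By (H2) it is a vertex with active set $J$. Theorem 3.2, applied from a large index, gives (iii).

Otherwise, by the results quoted from [4], it remains only to exclude a vertex $x^*$ as an accumulation point in (ii). If Step 2 starts close enough to $x^*$, then $J=I(x^*)$ and Theorem 3.2 applies with $\varepsilon$ as small as we wish. The left side of (4.1) is then at most $C\varepsilon^{a_{l-1}}$, with $C$ independent of $l$ and $\varepsilon$. For small $\varepsilon$ this is at most $2^{-l}$ for every $l\ge1$. So that execution never ends, a contradiction. ∎

## 5. Lower bound

Let $\mathcal P_n$ be the class of problems (P) with $m=n+1$ strongly convex $C^\infty$ functions which satisfy (H2), and whose minimiser is a vertex with positive multipliers. These problems satisfy all the assumptions on the functions made in [4].

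**Theorem 5.1.** *Let $s\ge2$, $n\ge s+3$ and $w=\lfloor(n-2)/(s+1)\rfloor$. Consider either of the following cases.*

*(i) $r=\rho_s$, and an iteration is called admissible if it is $s$-regular.*

*(ii) $r=s+1$, and an iteration is called admissible if it is $s$-regular and anchored.*

*Put*
$$R=r\,(1+10\,r^{2-w})^{s+1}.$$
*For every method there is a problem in $\mathcal P_n$ on which either infinitely many iterations are inadmissible, or, for some $C>0$,*
$$\|x^k-x^*\|\ge\exp(-CR^k)\quad\text{for all large }k.$$
*The minimiser $x^*$ can be taken arbitrarily close to the origin, and the functions can be taken real analytic in the open unit ball.*

We build the problem while the method runs, and begin by describing the family from which it is chosen.

For a power series $\psi=\sum_\gamma\psi_\gamma x^\gamma$, put $[\psi]=\sum_\gamma|\psi_\gamma|3^{|\gamma|}$. For a vector of series, add the norms of the components. The series of finite norm form a Banach space, and $[\psi\phi]\le[\psi][\phi]$. On the ball $\|x\|\le2$, the values and first two derivatives of $\psi$ are bounded by a constant times $[\psi]$.

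Fix a compactly supported $C^\infty$ map $\pi:\mathbb R^n\to\{x:\|x\|\le2\}$ which is the identity on the unit ball. For an $\mathbb R^n$-valued series $h$ of finite norm, define

$$c(x)=x+h(\pi(x)),\qquad f_{n+1}=\|x\|^2-\frac1{n+1}\sum_{j=1}^nc_j,\qquad f_j=f_{n+1}+c_j\quad(j\le n). \tag{5.1}$$

**Lemma 5.1.** *There is $\kappa_0\in(0,1/2)$ with the following property. If $[h]\le\kappa_0$, $\|z\|\le\kappa_0$ and $z+h(z)=0$, then (5.1) belongs to $\mathcal P_n$ and has minimiser $z$.*

PROOF: The first two derivatives of $h\circ\pi$ are uniformly $O([h])$. For small $\kappa_0$, each $f_j$ is therefore strongly convex and $c'$ is everywhere nonsingular. The latter gives (H2).

All the functions are active at $z$. For multipliers with sum one, stationarity at $z$ reads
$$2z+\sum_{j=1}^n\Big(\lambda_j-\frac1{n+1}\Big)\nabla c_j(z)=0.$$
Its solution has $\lambda_j=1/(n+1)+O(\|z\|)>0$ for every $j\le n+1$. By convexity, $z$ is the minimiser. ∎

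Call $\pi(q)$ the *site* of a call at $q$. The answer to a value call depends on $h$ only through its value at the site. The answer to a gradient call depends on $h$ only through its derivative at the site. A scalar polynomial $\psi$ is *invisible* if $\psi=0$ at the sites of all answered value calls and $\nabla\psi=0$ at the sites of all answered gradient calls.

We maintain a polynomial map $h$ and a point $z$ with $z+h(z)=0$. Given a point $z'$ and an invisible $\psi$ with $\psi(z')\ne0$, a *move* replaces $(h,z)$ by $(\hat h,z')$, where
$$\hat h=h-\big(z'+h(z')\big)\frac{\psi}{\psi(z')}.$$
Then $z'+\hat h(z')=0$, and all earlier answers remain correct. If $[h],\|z\|,\|z'\|\le1$, then

$$[\hat h-h]\le C\,\|z'-z\|\,\frac{[\psi]}{|\psi(z')|}, \tag{5.2}$$

with $C$ depending only on $n$.

The next lemma supplies the invisible polynomial needed after a gradient call.

**Lemma 5.2.** *For every $(\xi,\eta)\in\mathbb R^2$ there is a polynomial $\Psi(X,Y)$ with $\Psi(1,1)=1$, and with coefficients of modulus at most 20, such that one of the following holds.*

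*(a) $\Psi$ is a linear combination of $X^2,XY,XY^2$, and $\nabla\Psi(\xi,\eta)=0$.*

*(b) $\Psi$ is a linear combination of $X,Y,Y^2$, and $\Psi(\xi,\eta)=0$.*

PROOF: Suppose first that $|\xi-1|\le1/4$ and $|\eta-1|\le1/4$. Put
$$\Psi_0=X^2-2\xi XY(2\eta-Y)/\eta^2.$$
Both partial derivatives vanish at $(\xi,\eta)$, and the coefficients have modulus at most $20/3$. Moreover
$$\Psi_0(1,1)=1-2\xi\big(1-(1-1/\eta)^2\big)\le1-2\cdot\tfrac34\cdot\tfrac89=-\tfrac13.$$
So $\Psi_0/\Psi_0(1,1)$ satisfies (a).

Otherwise, $(1,1,1)$ has distance at least $1/20$ from the span of $(\xi,\eta,\eta^2)$. Indeed, if a multiple of the latter vector were closer, then $\eta$ and $\xi/\eta$ would lie in $[19/21,21/19]$, and we would be in the first case. Hence some vector of length at most 20 is orthogonal to $(\xi,\eta,\eta^2)$ and has inner product one with $(1,1,1)$. Its entries are the coefficients required in (b). ∎

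We may assume that every iteration has at least $s$ value calls, by adding calls whose answers the method ignores. The following lemma handles a sequence of admissible iterations, which we call a *run*.

**Lemma 5.3.** *Suppose that finitely many calls have been answered, that $[h],\|z\|\le1/2$, and that $z$ differs from all their sites. Suppose that the next call is a gradient call, anchored in case (ii), and number the iterations from it by $k=0,1,\dots$. For every $\kappa\in(0,1/2)$ there are $\varepsilon\in(0,1)$ and a rule for making moves such that, as long as no call violates admissibility:*

*(1) the changes in $h$, and those in $z$, have total norm at most $\kappa$;*

*(2) $z$ differs from the sites of all answered calls;*

*(3) if the run never ends, then $\|x^k-\lim z\|\ge\frac12\varepsilon^{R^{k+1}}$ for all $k$.*

PROOF: Put $\theta=5r^{2-w}$, so that $R=r(1+2\theta)^{s+1}$. Constants $C$ may depend on $n$, $s$ and the state at the start of the run. They do not depend on $\varepsilon$ or on later calls. With $z_0$ the initial value of $z$, let

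$$\omega(x)=\prod_q\frac{\|x-q\|^2}{\|z_0-q\|^2}, \tag{5.3}$$

where $q$ ranges over the sites before the run. Label the gradient call of iteration $k$ by $(k,0)$ and its value calls by $(k,1),\dots,(k,s)$.

*Step 1: the moves.* We make one move after seeing the point of each call and before answering it. The only exception is that in case (ii) we make no move for gradient calls, whose sites are not new.

Number the moves $\nu=1,2,\dots$. Step 2 assigns to them nondecreasing *weights* $e_\nu$, with $r^k\le e_\nu\le r^{k+1}$ in iteration $k$. Move $\nu$ has length
$$\delta_\nu=\varepsilon^{E_\nu},\qquad E_\nu=(1+2\theta)^\nu e_\nu.$$

For a move in iteration $k$, consider the sites of the moves of the run up to and including the present one. Call them *recent* if they belong to iterations $k-w+1,\dots,k$, and *old* otherwise. There are at most $(s+1)w\le n-2$ recent sites. So there is a unit vector $v$ orthogonal to $x^k-z$ and to $q-z$ for every recent $q$. Set $z'=z+\delta_\nu v$, and define the *marker* of the move by

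$$p_\nu(x)=\frac{v^T(x-z)}{\delta_\nu}\;\frac{\omega(x)}{\omega(z')}\prod_{q\text{ old}}\frac{\|x-q\|^2}{\|z'-q\|^2}. \tag{5.4}$$

Step 3 shows that the denominators are nonzero. The marker equals one at $z'$ and vanishes at every site so far, including the present one. We write $p_{k,i}$ for the marker belonging to call $(k,i)$.

*Step 2: the invisible polynomials.* Give $p_\nu$ the weight $e_\nu$, and regard $\omega$ as a marker of weight zero. The weight of a product of markers is the sum of their weights. The weight of a polynomial in markers is the largest weight of its monomials. For each move $\nu$ we choose an invisible $\psi_\nu$ with the following property.

> (∗) $\psi_\nu$ is a polynomial of degree at most three in at most three earlier markers. Its weight is at most $e_\nu$, its coefficients have modulus at most 20, and their sum is one.

We repeatedly use one observation. If $p$ vanishes at all answered sites and $\chi$ vanishes at all answered gradient sites, then $p\chi$ is invisible.

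*Case (ii).* Put $p_{0,0}=\omega$ and $p_{k,0}=p_{k-1,s}$ for $k\ge1$. Since the iteration is anchored, $p_{k,0}$ vanishes at every site up to and including that of $(k,0)$. For call $(k,i)$, $1\le i\le s$, take
$$\psi=p_{k,i-1}\,p_{k,0},\qquad e=(i+1)(s+1)^k.$$
By induction, $p_{k,0}$ has weight at most $(s+1)^k$, and (∗) holds.

*Case (i).* Call $(k,0)$ has weight $b_k$. For $2\le i\le s$, call $(k,i)$ has weight $2a_k+(i-1)b_k$. By (3.1), call $(k,s)$ thus has weight $a_{k+1}$, and the same formula with $i=s+1$ gives the weight of $(k+1,0)$. The weight of $(k,1)$ is chosen below. For call $(0,0)$ take $\psi=\omega$.

Suppose that $(k,0)$ has been answered, and let $y$ be its site. Put $P=p_{k-1,s}$ and $Q=p_{k-1,0}$, or $P=Q=\omega$ if $k=0$. Their weights are at most $a_k$ and $b_{k-1}$. The polynomial $P$ vanishes at all sites before $y$, and $Q$ vanishes at all gradient sites before $y$. Apply Lemma 5.2 with $(\xi,\eta)=(P(y),Q(y))$.

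In alternative (a), take for call $(k,1)$
$$\psi=\Psi(P,Q),\qquad e=2a_k,\qquad\text{and put }\chi=p_{k,0}.$$
This $\psi$ is invisible for three reasons.

- It is divisible by $P$, so it vanishes at all answered value sites.
- Its monomials have degree at least two, so its gradient vanishes at the gradient sites before $y$.
- Its gradient vanishes at $y$ by the chain rule.

Its weight is at most $\max\{2a_k,a_k+2b_{k-1}\}=2a_k$, by (3.1).

In alternative (b), put $\chi=\Psi(P,Q)$. This polynomial vanishes at all answered gradient sites, and its weight is at most $\max\{a_k,2b_{k-1}\}=a_k$. Take for call $(k,1)$
$$\psi=p_{k,0}\,\chi,\qquad e=a_k+b_k.$$

In both alternatives, take $\psi=p_{k,i-1}\chi$ for the calls $(k,i)$, $2\le i\le s+1$, where $(k,s+1)$ means $(k+1,0)$. These polynomials are invisible by the observation above. For $i=2$ the weight is at most $2a_k+b_k$ in (a), and at most $(a_k+b_k)+a_k$ in (b). Both bounds equal the weight of $(k,2)$. For larger $i$, property (∗) follows because $\chi$ has weight at most $b_k$.

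Finally, (3.1) shows that the weights are nondecreasing and lie in $[r^k,r^{k+1}]$ during iteration $k$.

*Step 3: the estimates.* We have $E_\nu\ge1$ and $E_{\nu+1}\ge(1+2\theta)E_\nu$. So, for small $\varepsilon$,
$$\sum_{\mu>\nu}\delta_\mu\le2\delta_{\nu+1}\le\delta_\nu/2.$$
By the choice of $v$, move $\nu$ ends at distance at least $\delta_\nu$ from its own site and from $x^k$. Hence

$$\text{after move }\nu,\ z\text{ stays at distance at least }\delta_\nu/2\text{ from that site and from }x^k. \tag{5.5}$$

Also $\|z-z_0\|\le2\delta_1$ throughout, so $\omega(z)=1+O(\delta_1)$ and $z$ avoids the sites before the run. This proves (2) and justifies (5.4).

For small $\varepsilon$, by (5.5), the old site of a move $\mu$ contributes to (5.4) a factor of norm at most $C\delta_\mu^{-2}\le\delta_\mu^{-3}$. There are at most $s+1\le r$ moves per iteration, and $r\ge3$. So, for a move $\nu$ in iteration $k$,
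$$\sum_{\mu\text{ old}}E_\mu\le(1+2\theta)^\nu\, r\sum_{j\le k-w}r^{j+1}\le\tfrac32r^{2-w}E_\nu=\tfrac3{10}\theta E_\nu.$$
The other factors in (5.4) have norm at most $C/\delta_\nu$. Taking $\varepsilon$ so small that $C\le\varepsilon^{-\theta/10}$, we obtain

$$[p_\nu]\le\varepsilon^{-(1+\theta)E_\nu}. \tag{5.6}$$

At every later position $z$ in the run it follows that
$$|p_\nu(z)-1|\le C[p_\nu]\,\delta_{\nu+1}\le C\varepsilon^{\theta}.$$
By (∗), therefore, $\psi_\nu(z')\ge1/2$ at the end point of move $\nu$, once $\varepsilon$ is small. From (∗) and (5.6) we also get
$$[\psi_\nu]\le C\varepsilon^{-(1+\theta)(1+2\theta)^{\nu-1}e_\nu}.$$
While $[h]\le1$, inequality (5.2) now shows that move $\nu$ changes $h$ by at most
$$C\delta_\nu[\psi_\nu]\le C\varepsilon^{\theta(1+2\theta)^{\nu-1}}.$$
The sum of these bounds over $\nu\ge1$ tends to zero with $\varepsilon$, and so does $\sum\delta_\nu$. Fix $\varepsilon$ so that both sums are at most $\kappa$. By induction $[h]\le1$ throughout, and (1) follows.

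The move for call $(k,1)$ has $\nu\le(s+1)(k+1)$ and $e_\nu\le r^{k+1}$. Hence $E_\nu\le R^{k+1}$, and (5.5) gives (3). ∎

PROOF OF THEOREM 5.1: Fix $\kappa\in(0,\kappa_0]$, and start from $h=0$, $z=0$. We proceed in stages. The $j$th stage changes each of $h$ and $z$ by a total norm of at most $2^{-j}\kappa$, and leaves $z$ different from all answered sites.

If the next call is a gradient call, anchored in case (ii), the stage is a run as in Lemma 5.3. It ends just before the first call that violates admissibility, if there is one.

For any other call, the stage consists of one move followed by the answer. We use the invisible polynomial (5.3), formed from all answered sites. We choose $z'$ different from all sites, including the new one. By (5.2), the required bound holds if $z'$ is close enough to $z$.

The pairs $(h,z)$ converge to a pair $(h^*,x^*)$ with $[h^*],\|x^*\|\le\kappa$ and $x^*+h^*(x^*)=0$. By Lemma 5.1, the problem (5.1) defined by $h^*$ lies in $\mathcal P_n$ and has minimiser $x^*$. Its functions are analytic in the open unit ball.

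Every answer is preserved by all later moves, and hence in the limit. Since the method is deterministic, on this problem it makes exactly the calls and estimates used in the construction.

If only finitely many iterations are inadmissible, some run never ends. Part (3) of Lemma 5.3 then gives the assertion, since shifting the iteration index changes only $C$. ∎

Say that a method *guarantees* an order on $\mathcal P_n$ if it converges with at least that order on every problem in the class.

**Corollary 5.1.** *Let $s$, $n$ and $w$ be as in Theorem 5.1.*

*(i) Among methods whose iterations are eventually $s$-regular on every problem in $\mathcal P_n$, the supremum of the guaranteed orders lies between $\rho_s$ and $\rho_s(1+10\rho_s^{2-w})^{s+1}$.*

*(ii) If $s=2$ and the iterations must also be eventually anchored, it lies between $3$ and $3(1+10\cdot3^{2-w})^3$.*

PROOF: The upper estimates follow from Theorem 5.1. A problem in $\mathcal P_n$ has one stationary point, which is a vertex with positive multipliers. Take each $H_k$ to be the identity. Algorithm C then gives the lower estimate in (i), by Theorem 4.1. Algorithm A gives the one in (ii), by Theorem 3.1. ∎

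For $s=2$ and $n\ge32$ we have $w\ge10$, which gives the figures $3.42$ and $3.02$ quoted in the introduction.

**Remark 3.** In (5.1), a call to the functions $f_j$ carries the same information as the corresponding call to $c$. So Theorem 5.1 also applies to methods for smooth systems $c(x)=0$ with nonsingular Jacobian. Order four has been reported for some schemes that use one Jacobian, two residuals and scalar weights [3]. The theorem shows that no scheme of this cost has that order for all smooth systems with $n\ge32$.

## 6. Concluding remarks

At vertices with positive multipliers, the algorithm of Hu and Hu has essentially the best order available to deterministic methods that take gradients where they have taken values. In high dimension, quasi-Newton updates and other uses of past data can add only an exponentially small amount. Moving the gradient evaluation raises the order to $2+\sqrt2$, and this is the limit in the same sense. Asymptotically, it saves about a tenth of the iterations.

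Some dependence on $n$ in Theorem 5.1 is unavoidable, since Ostrowski's method [10] has order four at the same cost when $n=1$. The restriction $s\ge2$ is also needed: formula (1.1) would give 2 for $s=1$, which the rule of King and Werner exceeds.

We have not determined the exact optimal order for each fixed $n$, or its limit when $s=1$. The lower bound does not cover randomised methods, or methods that meet the budget of $s$ value calls only on average. The orders in Section 3 are claimed only at vertices.
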